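# Sharp Limits on Excess Risk Bounds for Symmetric Multicategory Support Vector Machines with Box Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The Reinforced Angle-based Multicategory Support Vector Machine (RAMSVM) treats $k$ classes symmetrically and uses $k-1$ classification functions. Its loss is a sum of hinges, so its dual problem has box constraints only. When it is Fisher consistent, its excess classification error is at most $k$ times its normalized excess risk. In this paper, we study how far the factor $k$ can be reduced by symmetric sums of hinges with deterministic prediction rules. For fixed $s$, with $s(k-1)$ functions and polynomially many dual variables per observation, we prove that the best factor has order $k^{1/s}$. In particular, reaching the factor $\sqrt{2k}$ takes $k^{\Omega(\sqrt k)}$ dual variables per observation with $2k-3$ functions, whereas $4k+1$ suffice with $2k-2$ functions. The upper bounds come from a new family of layered angle-based losses. Over an explicit range of the numbers of functions and hinges, our lower and upper bounds differ by less than 2. An example shows that the symmetry assumption cannot be removed.

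**Keywords:** Angle-based Classification; Comparison Inequality; Dual Problem; Fisher Consistency; Lower Bound

## 1 Introduction

Large-margin classifiers replace the classification error by a convex loss. Fisher consistency guarantees that exact minimization of the expected loss recovers the Bayes rule. Since the minimization is never exact, one also needs a comparison inequality, which bounds the excess classification error by the excess risk under the convex loss. For the binary Support Vector Machine (SVM), this inequality is linear (Zhang, 2004; Bartlett *et al.*, 2006).

For $k>2$ classes, Lee *et al.* (2004) and Liu and Yuan (2011) gave Fisher consistent Multicategory SVMs (MSVMs). Zhang *et al.* (2016) moved these losses to the angle-based framework of Zhang and Liu (2014) and obtained the RAMSVM. This classifier has three attractive features. First, it treats the labels symmetrically. Second, it uses $k-1$ functions, the fewest possible for a convex calibrated loss (Ramaswamy and Agarwal, 2016). Third, its loss is a sum of $k$ hinges, so that with penalized intercepts its dual has $k$ variables per observation and only box constraints.

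In the literature, Frongillo and Waggoner (2021) proved that every consistent piecewise linear convex loss has a linear comparison inequality. The known explicit constants, however, grow with the number of classes. In the normalization of Section 2, the constant is $k$ for the loss of Lee *et al.* (2004); see Mroueh *et al.* (2012) and Ávila Pires and Szepesvári (2016). Duchi *et al.* (2018) obtained the same constant for another hinge-type loss, and a factor $k$ also appears in the bound of Cao *et al.* (2025) for smooth losses. As we will see, the constant of every consistent RAMSVM is exactly $k$. It is natural to ask whether a better choice of hinges could reduce it while keeping the three features.

In this paper, we show that the possible gain is very limited, and that the number of functions is what limits it. Our first result is a lower bound for symmetric sums of hinges. For fixed $s$, with $s(k-1)$ functions and polynomially many dual variables per observation, the constant is at least of order $k^{1/s}$ under every deterministic prediction rule. Hence the RAMSVM is optimal up to a constant factor among such losses with $k-1$ functions. Our second result is a family of layered losses that attain this order while keeping symmetry, box constraints and the least-angle rule. We know of no earlier bound relating the comparison constant to the numbers of functions and dual variables.

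The proofs borrow two ideas. That a small symmetric system of inequalities can involve only a few labels in each inequality goes back to Yannakakis (1991). The harmonic sums below come from the averaging argument for the cup-emptying game (Dietz and Sleator, 1987). The new step is an induction over the faces of the set of risk minimizers, which uses up one block of functions at each stage.

Section 2 defines the losses and the comparison constant. Section 3 states the upper and lower bounds, and Section 4 draws their consequences for the dual problem. Section 5 evaluates the bounds numerically, and Section 6 discusses their scope. The proofs are given in the appendix.

## 2 Methodology

Let $y\in[k]=\{1,\dots,k\}$ be the label, and let $f\in\mathbb R^d$ be the value of $d$ classification functions at a predictor $x$. A *hinge sum* is a loss of the form

$$V(f,y)=\sum_{l=1}^N\omega_{yl}\,[\langle v_l,f\rangle+b_l]_+,\qquad \omega_{yl}\ge0, \tag{1}$$

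where each of the $N$ hinges has positive weight for at least one label. Let $m$ be the largest number of hinges used by a single label, so that $m\le N\le km$. We call $V$ *symmetric* if the permutations $\pi$ of $[k]$ act linearly on $\mathbb R^d$ in such a way that $V(\pi f,\pi(y))=V(f,y)$. Any linear action is allowed. A *prediction rule* is any map $\hat y:\mathbb R^d\to[k]$.

For angle-based classifiers, let $W_1,\dots,W_k$ be the unit vertices of a centered regular simplex in $\mathbb R^{k-1}$. The margins $u_j=\langle f,W_j\rangle$ range over $U=\{u\in\mathbb R^k:\sum_ju_j=0\}$, and the least-angle rule predicts a label with the largest margin. Ties may be broken arbitrarily. The RAMSVM loss is

$$V_\gamma(f,y)=(1-\gamma)\sum_{j\ne y}[1+u_j]_++\gamma[k-1-u_y]_+ .$$

It is a symmetric hinge sum with $d=k-1$, $N\le2k$ and $m\le k$.

For a vector $P$ of class conditional probabilities, write $V(f,P)=\sum_yP_yV(f,y)$ and $V^*(P)=\inf_fV(f,P)$. Let $C$ be the smallest constant such that

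$$\max_jP_j-P_{\hat y(f)}\le C\{V(f,P)-V^*(P)\}\quad\text{for all }f\text{ and }P. \tag{2}$$

Let $R$ and $R_V$ denote the classification error and the expected loss, and let $R^*$ and $R_V^*$ be their minimal values. Then (2) is the conditional form of $R-R^*\le C(R_V-R_V^*)$.

Multiplying $V$ by a large number makes $C$ small, so the scale must be fixed (see also Osokin *et al.*, 2017). We scale $V$ so that its minimal risk under the uniform vector $P^0$ equals the Bayes error $1-1/k$. Equivalently, we define the *comparison constant*

$$\kappa=\frac{k}{k-1}\,C\,V^*(P^0),$$

with $\kappa=\infty$ if no finite $C$ exists.

This constant also governs relative errors, the quantities targeted by stopping rules such as the 98% dual-to-primal ratio used by Zhang *et al.* (2016). Suppose that $V^*(P^0)>0$ and that

$$R/R^*-1\le c\,(R_V/R_V^*-1) \tag{3}$$

for all classification functions and all distributions with $R^*,R_V^*>0$. Then $c\ge\kappa$. To see this, put mass $1-\varepsilon$ on a predictor value with probabilities $P^0$ and an optimal $f$, put mass $\varepsilon$ on one with an arbitrary pair $(P,f)$, and let $\varepsilon\to0$.

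We now introduce the layered losses. Let $H_r=\sum_{i=1}^r1/i$ with $H_0=0$, and let $\bar u(T)$ be the average of a vector $u$ over a set $T$. For integers $s,t\ge1$, put

$$q=\Big(\frac{k}{t+1}\Big)^{1/s},\qquad G=G(k,s,t)=s(q-1)+H_t .$$

For the construction we assume $q\ge2$. Let $f$ consist of $s$ blocks $f^{(0)},\dots,f^{(s-1)}\in\mathbb R^{k-1}$, with margins $u_j^{(l)}=\langle f^{(l)},W_j\rangle$, and write $u=u^{(0)}$. Consider the inequalities

$$\begin{aligned}
-u_j^{(l)}&\le q^{-l} &&(j\in[k],\ 0\le l<s),\\
u_j-u_j^{(l)}&\le l(q-1)-1+q^{-l} &&(j\in[k],\ 1\le l<s),\\
\bar u(T)&\le G-H_{|T|-1} &&(T\subset[k],\ 1\le|T|\le t).
\end{aligned} \tag{4}$$

All right-hand sides are positive, since $q^{-l}>1-l(q-1)$ for $l\ge1$. Dividing by them, we write (4) as $g(f)\le1$ for $g$ in a finite set $\mathcal G$ of linear functions. The *layered loss* is

$$V(f,y)=[G-u_y]_++G\sum_{g\in\mathcal G}[g(f)-1]_+ , \tag{5}$$

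and its prediction rule is the least-angle rule applied to $f^{(0)}$.

The extra blocks play no part in prediction. Block $l$ certifies that the total amount by which the margins exceed $l(q-1)-1$ is at most $kq^{-l}$. Thus each block reduces this allowance by a factor $q$, while the threshold rises by only $q-1$.

## 3 Comparison Constants

Zhang *et al.* (2016) showed that for $k>2$ the RAMSVM is Fisher consistent exactly when $\gamma\le1/2$. We first record its constant as a benchmark. The case $\gamma=0$ is the known result cited in Section 1.

**Proposition 1.** *For every $\gamma\in[0,1/2]$, the RAMSVM with the least-angle rule has $\kappa=k$.*

The layered losses have a smaller constant.

**Theorem 1.** *Let $s,t\ge1$ and $2^s(t+1)\le k$. The loss (5) is a symmetric hinge sum with $s(k-1)$ functions and*

$$N_0=2sk+\sum_{i=1}^t\binom ki$$

*hinges, of which each label uses $N_0-k+1$. It is Fisher consistent, and*

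$$\kappa\le\frac{k}{k-1}\,G(k,s,t).$$

*Moreover, (3) holds with $c=kG/(k-1)$.*

Our main theorem shows that this is nearly the best possible.

**Theorem 2.** *Let $k\ge9$, $s\ge1$ and $1\le t\le k/2-1$. Let $V$ be a symmetric hinge sum with*

$$d<\min\Big\{(s+1)(k-1),\ \frac{k(k-3)}2\Big\}\qquad\text{and}\qquad N<\binom{k}{t+1}.$$

*Then, for every prediction rule,*

$$\kappa\ge\frac{k}{k-1}\Big\{G(k,s,t)-\frac32\Big\}.$$

Let $\kappa^*(k,d,N)$ be the infimum of $\kappa$ over all prediction rules and all symmetric hinge sums with at most $d$ functions and at most $N$ hinges.

**Corollary 1.** *Let $k\ge9$, $s,t\ge1$ and $2^s(t+1)\le k$. If $s(k-1)\le d<(s+1)(k-1)$ and $N_0\le N<\binom k{t+1}$, then*

$$G(k,s,t)-\frac32\ \le\ \frac{k-1}{k}\,\kappa^*(k,d,N)\ \le\ G(k,s,t).$$

*In particular, for fixed $s$ and a fixed non-integer $c>1$, as $k\to\infty$,*

$$\kappa^*\big(k,\ s(k-1),\ k^c\big)=s\big(k/\lceil c\rceil\big)^{1/s}+O(1).$$

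Corollary 1 shows that the two resources act very differently. A larger polynomial budget of hinges changes only the leading coefficient. An additional block of $k-1$ functions changes the exponent of $k$, while an incomplete block gains less than 2. In the next section, we express these conclusions in terms of dual variables.

## 4 Dual Problems

### 4.1 Box Constraints

Consider training data $(x_1,y_1),\dots,(x_n,y_n)$ and the objective $n^{-1}\sum_iV(f(x_i),y_i)+\frac\lambda2\|f\|^2$. The norm is that of a kernel $K$, which includes any penalized intercepts. Since $\omega[h]_+=\max_{0\le\alpha\le\omega}\alpha h$, the derivation of Zhang *et al.* (2016, Section 4) applies to every loss (1). It gives the dual problem

$$\min_\alpha\ \frac1{2n\lambda}\sum_{i,i',l,l'}\alpha_{il}\alpha_{i'l'}\langle v_l,v_{l'}\rangle K(x_i,x_{i'})-\sum_{i,l}b_l\alpha_{il},
\qquad 0\le\alpha_{il}\le\omega_{y_il}.$$

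Hence $m$ counts the dual variables per observation. For the layered losses, as for the RAMSVM, each coordinate descent update has a closed form.

### 4.2 Number of Dual Variables

**Corollary 2.** *The following statements hold for symmetric hinge sums.*

*(a) If $k\ge9$, $d\le2k-3$ and $\kappa<\infty$, then $m\ge k^{-1}\binom kr$, where $r=\lfloor k/(\kappa+2)\rfloor$.*

*(b) Fix $s\ge1$ and $c>1$. Subject to $d\le s(k-1)$ and $m\le k^c$, the infimum of $\kappa$ is $\Theta(k^{1/s})$.*

*(c) Fix $c>1$. Subject to $m\le k^c$, one can attain $\kappa=O(\log k)$ with $O(k\log k)$ functions, but not with $o(k\log k)$ functions.*

For example, part (a) shows that $\kappa\le\sqrt{2k}$ requires $m\ge k^{\Omega(\sqrt k)}$ when $d\le2k-3$. With $d=2k-2$, Theorem 1 for $s=2$ and $t=1$ gives $\kappa\le\sqrt{2k}$ with $m=4k+1$.

### 4.3 Comparison with an Asymmetric Loss

Symmetry cannot be dropped from Theorem 2. Arrange the labels as the leaves of a binary tree of depth $D=\lceil\log_2k\rceil$, in which every internal node has two children. Identify each non-root node with its set $B$ of leaves, let $B'$ be its sibling, and put $u(B)=\sum_{j\in B}u_j$. For $f\in\mathbb R^{k-1}$, define

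$$V(f,y)=\sum_{B:\ y\in B'}[1+u(B)]_+ . \tag{6}$$

To predict, start at the root and repeatedly move to a child with the larger value of $u(B)$.

**Proposition 2.** *The loss (6) has $d=k-1$ and $m\le D$, and with this rule $\kappa\le kD/(k-1)$.*

This loss applies the hinge of Lee *et al.* (2004) to groups of classes. Its tournament structure is that of the filter tree of Beygelzimer *et al.* (2009), which loses a factor equal to the depth but trains its nodes in sequence.

## 5 Numerical Illustration

Table 1 evaluates the bounds for $t=1$. The middle rows bracket the best constant among symmetric hinge sums with fewer than $\binom k2$ hinges. The entries are computed from the formulas above and rounded outward, and no classifiers were fitted.

**Table 1.** Comparison constants, and the number $m$ of dual variables per observation that suffices for each upper bound.

| Loss | $d$ | $m$ | $k=26$ | $k=100$ | $k=1000$ |
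|---|---|---|---|---|---|
| RAMSVM, $\gamma\le1/2$ | $k-1$ | $k$ | 26 | 100 | 1000 |
| Best symmetric | $k-1$ | $2k+1$ | 11.9–13.6 | 48.9–50.6 | 498.9–500.6 |
| Best symmetric | $2k-2$ | $4k+1$ | 4.8–6.5 | 11.7–13.3 | 42.2–43.8 |
| Best symmetric | $3k-3$ | $6k+1$ | 3.6–5.3 | 7.6–9.2 | 20.3–21.9 |
| Asymmetric loss (6) | $k-1$ | $\lceil\log_2k\rceil$ | $\le5.2$ | $\le7.1$ | $\le10.1$ |

## 6 Discussion

Although $k-1$ functions suffice for Fisher consistency, further functions are not redundant. For symmetric hinge sums of polynomial size, the number of functions determines how the comparison constant grows with $k$. To improve the order of the RAMSVM constant with a box-constrained dual of polynomial size, one must at least double the number of functions or give up symmetry.

Our results concern worst-case comparison inequalities under deterministic prediction. They do not bound estimation error, approximation error or running time. The layered losses have more parameters and larger slopes than the RAMSVM, and whether they predict better at a given sample size remains to be studied.

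## Appendix

Throughout, $e_j$ is the $j$th coordinate vector and $\mathbf 1$ is the vector of ones.

### Proof of Proposition 1

Put $\rho_j=(1+u_j)/k$, so that $\sum_j\rho_j=1$, and let $Q=\sum_j[\rho_j]_+\ge1$. Then

$$L_y:=V_\gamma(f,y)/k=(1-\gamma)(Q-[\rho_y]_+)+\gamma[1-\rho_y]_+ .$$

For a set $T$ of size $r\ge2$, the condition $\gamma\le1/2$ gives

$$\sum_{y\in T}L_y\ge(1-\gamma)(r-1)Q+\gamma(r-Q)\ge r-1 .$$

The bound $r-1$ also holds for $r=1$. The predicted label $j$ minimizes $L_y$. If $j\notin T$, it follows that $\bar L(T)\ge\bar L(T\cup\{j\})\ge r/(r+1)$, and hence $\sum_{y\in T}L_y\ge r-1+1/k$.

Let $M=\max_yP_y$. Apply these bounds to $T=\{y:P_y>h\}$ and integrate over $h\in[0,M)$. This gives

$$\sum_yP_yL_y\ge1-M+(M-P_j)/k .$$

The value $1-M$ is attained at $\rho=e_i$, where $P_i=M$. Thus $V_\gamma/k$ has minimal risk $1-M$ and satisfies (2) with $C=k$. Equality holds in (2) when $f=0$ and $P$ is uniform on the labels other than $\hat y(0)$. Hence $\kappa=k$. ∎

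### Proof of Theorem 1

Symmetry and the counts follow from (4) and (5). Let $F$ be the set defined by (4), and let $A\subset U$ be its image under $f\mapsto u$. Put $\tau_l=l(q-1)$ and $n_l=kq^{-l}=(t+1)q^{s-l}$.

For $l\ge1$, the numbers $q^{-l}+u_j^{(l)}$ sum to $n_l$, and (4) requires exactly that they be at least $[1+u_j-\tau_l]_+$. For $l=0$, the condition $u\ge-\mathbf 1$ is equivalent to $\sum_j[1+u_j]_+\le k$. Therefore a vector $u\in U$ lies in $A$ if and only if

$$S_l(u):=\sum_j[1+u_j-\tau_l]_+\le n_l\qquad(0\le l<s), \tag{A.1}$$

$$\bar u(T)\le G-H_{|T|-1}\qquad(1\le|T|\le t). \tag{A.2}$$

On $A$, inequality (A.2) also holds for $|T|=t+1$. Indeed, (A.1) with $l=s-1$ gives $\bar u(T)\le\tau_{s-1}-1+q=G-H_t$.

*Step 1. If $u\in A$, $u_j=\max_hu_h$ and $i\ne j$, then $u'=u-e_j+e_i\in A$.*

For (A.2), only sets with $i\in T$ and $j\notin T$ need checking. For such a set of size $r\le t$,

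$$\bar u'(T)=\bar u(T)+1/r\le\bar u(T\cup\{j\})+1/r\le G-H_{r-1}.$$

For (A.1), let $\delta=[1+u_j-\tau_l]_+$ be the largest term of $S_l(u)$. Term $i$ rises by at most 1, and term $j$ falls by $\min(\delta,1)$. If $\delta\ge1$, then $S_l(u')\le S_l(u)$. This covers $l=0$, because $u_j\ge0$.

Suppose that $l\ge1$ and $\delta<1$. A positive term $h\le\delta$ of $S_l(u)$ corresponds to the term $q-1+h$ of $S_{l-1}(u)$. Hence $S_l(u)\le\delta n_{l-1}/(q-1+\delta)$, and

$$S_l(u')\le\frac{\delta qn_l}{q-1+\delta}+1-\delta
=n_l-(1-\delta)\Big\{\frac{(q-1)n_l}{q-1+\delta}-1\Big\}\le n_l .$$

The last inequality holds because $n_l\ge q(t+1)$ and $q\ge2$.

*Step 2. Inequality (2) holds with constant 1.*

On $F$ we have $u_y\le G$, so $V(f,y)=G-u_y$. For an arbitrary $f$, let $\mu=\max\{1,\max_{g\in\mathcal G}g(f)\}$. Then $f/\mu\in F$. Its margin vector $\tilde u=u/\mu$ lies in $A$ and has the same maximizers as $u$. Moreover,

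$$V(f,y)\ge G-\mu\tilde u_y+G(\mu-1)=\mu(G-\tilde u_y)\ge G-\tilde u_y. \tag{A.3}$$

Let $j=\hat y(f)$. By Step 1, $V^*(P)\le G-\langle P,\tilde u-e_j+e_i\rangle$ for every $i$. Together with (A.3), this gives $V(f,P)-V^*(P)\ge P_i-P_j$. The argument applies to every way of breaking ties, so the loss is Fisher consistent. By (A.3) and $0\in F$, we have $V^*(P^0)=G$. Hence $\kappa\le kG/(k-1)$.

*Step 3. Inequality (3) holds.*

Let $u^*$ equal $G$ at a label $j$ and $-G/(k-1)$ elsewhere. Bernoulli's inequality gives

$$1+G-\tau_l=1+(s-l)(q-1)+H_t\le q^{s-l}+t\le n_l .$$

For $l=0$ this shows $u^*\ge-\mathbf 1$. For $l\ge1$ we have $\tau_l\ge1$, so only label $j$ contributes to $S_l(u^*)$. Thus (A.1) holds.

Inequality (A.2) is clear for singletons. For $2\le r=|T|\le t$, we have $G\ge1+H_{r-1}\ge rH_{r-1}/(r-1)$, and so $\bar u^*(T)\le G/r\le G-H_{r-1}$. Hence $u^*\in A$.

A corresponding point of $F$ has loss $0$ for label $j$ and loss $kG/(k-1)$ for every other label. Therefore $R_V^*\le kGR^*/(k-1)$. Together with Step 2, this proves (3). ∎

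### Proof of Theorem 2

We first bound a geometric quantity and then relate it to the loss. In this proof $t$ is fixed, and $n$ denotes a number of labels.

Consider points $w=(w_1,\dots,w_n;\eta)$. The *rows* $w_j\in\mathbb R^s$ sum to zero, and $\eta$ lies in a Euclidean space of any finite dimension. An *$(n,s)$-system of level $a$* consists of a nonempty polyhedron $F$ of such points and a map $z$ of the form $z_j(w)=a+\langle c,w_j\rangle$, $j\in[n]$, with the following properties.

* **(S1)** $F$ is invariant under permutations of the rows.
* **(S2)** $F$ is defined by finitely many inequalities $\sum_{j\in J}\langle v_j,w_j\rangle+\langle v_0,\eta\rangle\le b$, where $|J|\le t$ and $v_j\ne0$ for $j\in J$. We call $J$ the support of the inequality.
* **(S3)** Every vector in $Z=z(F)$ is nonnegative.
* **(S4)** For every $z\in Z$ there is a label $j$ such that $z+e_j-e_i\in Z$ for all $i$.

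By (S1), we may assume that the list in (S2) is closed under permutations. The vectors in $Z$ are nonnegative with average $a$, so $Z$ is a polytope. If $n\ge2$, then (S4) implies that $Z$ is not a single point, and hence $s\ge1$.

For a set $T$ of size $r\ge1$, let $a_r=\min_{z\in Z}\bar z(T)$, and let $F_T$ be the face of $F$ on which this minimum is attained. Then $a_n=a$ and $a_1\ge0$. For $z\in z(F_T)$, the label $j$ in (S4) must lie in $T$. Otherwise, choosing $i\in T$ would bring the average below $a_r$.

**Lemma 1.** *For $2\le r\le n$, we have $a_r\ge a_{r-1}+1/(r-1)$. Consequently $a_r\ge H_{r-1}$.*

*Proof.* Averaging a minimizer over the permutations of $T$ gives $z\in Z$ equal to $a_r$ throughout $T$. Take $j\in T$ from (S4), and average $z+e_j-e_i$ over $i\in T\setminus\{j\}$. The result lies in $Z$ and equals $a_r-1/(r-1)$ throughout $T\setminus\{j\}$. ∎

Call the size $r=|T|$ *degenerate* if there is a nonzero $\theta\in\mathbb R^s$ such that $\langle\theta,w_i-w_j\rangle=0$ for all $i,j\in T$ and all $w\in F_T$. The next two lemmas give a dichotomy: a degenerate size removes one dimension from the rows, and any other size forces a drop in level.

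**Lemma 2.** *If $r<n$ is degenerate, then there is an $(r,s-1)$-system of level $a_r$.*

*Proof.* Consider rows $w'_j\in\theta^\perp$, $j\in T$, that sum to zero, and extra coordinates $(\mu,\eta)$ with $\mu\in\mathbb R^s$. Associate with them the point $w$ that has extra coordinate $\eta$ and rows

$$w_j=w'_j+\mu\quad(j\in T),\qquad w_j=-\frac{r}{n-r}\,\mu\quad(j\notin T).$$

Let $F'$ be the set of $(w';\mu,\eta)$ for which $w\in F_T$. It is invariant under permutations of $T$. It is defined by the inequalities of $F$, each of which involves at most $t$ of the new rows, and by the equation $a+\langle c,\mu\rangle=a_r$, which involves none. So (S1) and (S2) hold. On $F'$ we have $z_j=a_r+\langle c',w'_j\rangle$ for $j\in T$, where $c'$ is the projection of $c$ onto $\theta^\perp$.

Take any $w\in F_T$ and average it over the permutations of $[n]\setminus T$. The rows in $T$ do not change, and by degeneracy the result is associated with a point of $F'$. Hence $F'$ is nonempty, and its image is exactly the set of restrictions to $T$ of the vectors in $z(F_T)$. This gives (S3).

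Finally, if $z\in z(F_T)$, then its label $j$ from (S4) lies in $T$, and $z+e_j-e_i\in z(F_T)$ for all $i\in T$. This gives (S4). ∎

**Lemma 3.** *If $t+1\le r<n$ and $r$ is not degenerate, then*

$$a-a_r\ge\frac{(n-r)(n-t)}{rn}. \tag{A.4}$$

*Proof.* Let $B=[n]\setminus T$, and choose $w^*$ in the relative interior of $F_T$. A defining inequality that is tight at $w^*$ is tight on all of $F_T$.

We claim that every such inequality has its support in $B$. Suppose that its support contains some $i\in T$. Since $r\ge t+1$, there is $i'\in T$ outside the support. The face $F_T$ is invariant under exchanging $i$ and $i'$, so the exchanged inequality is also tight on $F_T$. Subtracting the two gives $\langle v_i,w_i-w_{i'}\rangle=0$ on $F_T$. By invariance, the same equation holds for every pair of labels in $T$. Then $r$ is degenerate with $\theta=v_i$, a contradiction.

Next, fix a set $I$ of $t$ labels and choose $w\in F$ maximizing $\bar z(I)$. By averaging, we may assume that all its rows in $I$ equal one vector $\xi$. Let $\eta$ be its extra coordinate. The average of $z$ over all labels is $a$, so Lemma 1 gives

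$$\langle c,\xi\rangle=\frac{n-t}{t}\,(a-a_{n-t})\ge\frac{n-t}{t}\sum_{i=n-t}^{n-1}\frac1i\ge\frac{n-t}{n}.$$

Define $\tilde w$ to have rows $\xi$ on $B$, rows $-(n-r)\xi/r$ on $T$, and extra coordinate $\eta$. An inequality with support in $B$ has a permuted copy with support in $I$. Its left-hand side at $\tilde w$ equals the left-hand side of that copy at $w$. Hence $\tilde w$ satisfies every inequality with support in $B$, and in particular every inequality that is tight at $w^*$.

It follows that $w^*+\varepsilon(\tilde w-w^*)\in F$ for small $\varepsilon>0$. Since $w^*$ maximizes $\bar z(B)$ over $F$, the value of $\bar z(B)-a$ at $w^*$ is at least its value at $\tilde w$. That is,

$$\frac{r(a-a_r)}{n-r}\ge\langle c,\xi\rangle\ge\frac{n-t}{n},$$

which is (A.4). ∎

**Lemma 4.** *If $n\ge t+1$, the level of every $(n,s)$-system satisfies*

$$a\ge\Phi_s(n):=s\Big\{\Big(\frac{n+1}{t+1}\Big)^{1/s}-1\Big\}+\frac t{n+1}-\frac t{t+1}+H_{t-1}.$$

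*Proof.* We use induction on $s\ge1$, noting that $\Phi_s(n)$ is nonincreasing in $s$. Let $r$ be the largest degenerate size in $\{t+1,\dots,n-1\}$, and let $r=t$ if there is none. Then (A.4) holds for the size $r+1$, by Lemma 3 if $r+1<n$ and trivially if $r+1=n$. Adding Lemma 1, we obtain

$$\begin{aligned}
a-a_r&\ge\frac{n}{r+1}-1-\frac t{r+1}+\frac tn+\frac1r\\
&\ge\frac{n+1}{r+1}-1-\frac t{r+1}+\frac t{n+1}.
\end{aligned} \tag{A.5}$$

If $r=t$, then (A.5) and $a_t\ge H_{t-1}$ give $a\ge\Phi_1(n)\ge\Phi_s(n)$.

If $r\ge t+1$, then Lemma 2 gives an $(r,s-1)$-system of level $a_r$. Since $r\ge2$, this forces $s\ge2$, so the base case $s=1$ is already proved. For $s\ge2$, induction gives $a_r\ge\Phi_{s-1}(r)$. We add (A.5) and use the arithmetic–geometric mean inequality

$$\frac{n+1}{r+1}+(s-1)\Big(\frac{r+1}{t+1}\Big)^{1/(s-1)}\ge s\Big(\frac{n+1}{t+1}\Big)^{1/s}$$

to conclude that $a\ge\Phi_s(n)$. ∎

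It remains to construct a system from the loss. We use the following classical fact (Rasala, 1977). For $k\ge9$, the only irreducible representations of the symmetric group on $k$ labels with dimension below $k(k-3)/2$ are the trivial representation, the sign representation, $U$, and $U\otimes\mathrm{sign}$. These four are pairwise non-isomorphic. All irreducible representations of this group are defined over $\mathbb R$, so the classification applies to real representations.

Assume $\kappa<\infty$. Multiply $V$ by $C$, so that (2) holds with constant 1 and $a:=V^*(P^0)=(k-1)\kappa/k$. Let $F$ be the set of minimizers of $V(\cdot,P^0)$. It is a nonempty invariant polyhedron, because this function is invariant, convex, piecewise linear and bounded below. Put $z(f)=(V(f,y))_{y\in[k]}$ and $Z=z(F)$.

*Step 1. The set $Z$ satisfies (S3) and (S4).*

Nonnegativity is clear. Let $f\in F$ and $j=\hat y(f)$, and put $z'=z(f)+e_j-e_i$ for any $i$. By (2), $\langle P,z'\rangle\ge V^*(P)$ for all $P$.

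The set $Z^+=\{\zeta:\zeta\ge z(f')\text{ for some }f'\in\mathbb R^d\}$ is a projection of a polyhedron, so it is closed and convex. It is also closed under increasing coordinates. If $z'\notin Z^+$, separation would therefore give a probability vector $P$ with $\langle P,z'\rangle<V^*(P)$. Hence $z(f')\le z'$ for some $f'$. Since $z'$ has the minimal possible average $a$, we must have $z(f')=z'$ and $f'\in F$.

*Step 2. The polyhedron $F$ has at most $N$ facets.*

If a sum of convex functions is constant on a convex set, each summand is affine there. So every hinge in (1) is affine on $F$, and so is $z$. In particular, there are signs $\sigma_l\in\{-1,1\}$ such that $\sigma_l(\langle v_l,f\rangle+b_l)\ge0$ on $F$.

Wherever these $N$ inequalities hold, $V(\cdot,P^0)$ agrees with a single affine function. That function equals $a$ on $F$, and hence on the affine hull of $F$. Thus these inequalities define $F$ within its affine hull.

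Averaging a relative interior point of $F$ over all permutations gives a fixed point in the relative interior. Take it as the origin. The affine hull becomes an invariant subspace $E$, and

$$F=\{w\in E:v(w)\le1\text{ for all }v\in\mathcal V\},$$

where $\mathcal V$ contains one linear functional for each facet. The set $\mathcal V$ is invariant and has at most $N$ elements. The map $z-a\mathbf 1$ extends from $F$ to a linear map $E\to U$ that commutes with permutations.

*Step 3. Each facet involves at most $t$ rows.*

Decompose $E$ into irreducible representations. By the quoted fact, its points can be written as $(w_1,\dots,w_k;\eta)$, with rows that sum to zero and have length at most $\lfloor d/(k-1)\rfloor\le s$. An even permutation permutes the rows. An odd permutation permutes the rows and also applies the map $\Sigma$ that negates all coordinates belonging to copies of the sign representation or of $U\otimes\mathrm{sign}$. By Schur's lemma, $z_j=a+\langle c,w_j\rangle$ on $F$, where $c$ vanishes on the negated coordinates.

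Each $v\in\mathcal V$ has a unique expression $\sum_j\langle v_j,w_j\rangle+\langle v_0,\eta\rangle$ with $\sum_{j=1}^kv_j=0$. Let $k_1\ge k_2\ge\cdots$ be the multiplicities of the distinct vectors among $v_1,\dots,v_k$. Suppose that $k_1\le k-t-1$. Then $(k_1,k_2,\dots)$ is majorized by $(k-t-1,t+1)$. Since the factorial is log-convex, the number of distinct rearrangements of $v_1,\dots,v_k$ is

$$\frac{k!}{\prod_ik_i!}\ge\binom k{t+1}.$$

If $k_1\ge2$, every rearrangement is obtained by an even permutation. If $k_1=1$, the even permutations give $k!/2\ge\binom k{t+1}$ rearrangements. In both cases $\mathcal V$ would have more than $N$ elements.

Hence $k_1\ge k-t$. Subtracting the most frequent vector from every $v_j$ does not change the functional, and it leaves at most $t$ nonzero vectors.

*Step 4. Conclusion.*

For $v\in\mathcal V$, exchange two labels outside its support. This odd permutation maps $v$ to $v\circ\Sigma$, so $v\circ\Sigma\in\mathcal V$. Thus $F$ is invariant under $\Sigma$. For $w\in F$, the point $(w+\Sigma w)/2$ lies in $F$ and has the same image under $z$. We may therefore set all negated coordinates to zero without changing $Z$.

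What remains is a $(k,s')$-system of level $a$ with $s'\le s$. By Lemma 4,

$$a\ge\Phi_s(k)\ge s(q-1)+H_t-\frac1t-\frac t{t+1}\ge G(k,s,t)-\frac32 .$$

Since $\kappa=ka/(k-1)$, the theorem follows. ∎

### Proof of Corollary 1

The assumptions give $t+1\le k/2$ and $s+1\le\lfloor\log_2k\rfloor$. For $k\ge9$ we have $\lfloor\log_2k\rfloor(k-1)\le k(k-3)/2$. So Theorems 1 and 2 both apply. For the last claim take $t=\lfloor c\rfloor$, and note that $N_0\le k^c<\binom k{t+1}$ for all large $k$. ∎

### Proof of Corollary 2

(a) The claim is trivial if $r\le1$. Otherwise $2\le r\le k/2$. If $N<\binom kr$, then Theorem 2 with $s=1$ and $t=r-1$ gives $\kappa\ge k/r-3/2\ge\kappa+1/2$, which is impossible. Hence $km\ge N\ge\binom kr$.

(b) Put $t=\lceil c\rceil+1$. For large $k$ we have $N\le k^{c+1}<\binom k{t+1}$, and Theorem 2 gives the lower bound. Theorem 1 with $t=1$ gives the upper bound, with $m=2sk+1$.

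(c) For the upper bound, use Theorem 1 with $t=1$ and $s=\lfloor\log_2k\rfloor-1$. Then $2\le q<4$ and $G\le3s+1$.

If $d=o(k\log k)$, then Theorem 2 applies with $t=\lceil c\rceil+1$ and some $s=o(\log k)$. Put $L=\log\{k/(t+1)\}$. Then $L/s\to\infty$, so $G/L\ge(e^{L/s}-1)/(L/s)\to\infty$. Hence $\kappa/\log k\to\infty$. ∎

### Proof of Proposition 2

Let $P(B)$ and $M(B)$ be the sum and the maximum of $P$ over $B$, and let $M=\max_jP_j$. Put $\sigma_B=M(B\cup B')-M(B)$, so that $0\le\sigma_B\le P(B')$. For every label $j$,

$$\sum_{B\ni j}P(B')=1-P_j,\qquad\sum_{B\ni j}\sigma_B=M-P_j .$$

Hence $\sum_B\{P(B')-\sigma_B\}u(B)=(1-M)\sum_ju_j=0$. With $h=\sum_B\{P(B')-\sigma_B\}$, it follows that

$$V(f,P)=\sum_BP(B')[1+u(B)]_+\ge h+\sum_B\sigma_B[1+u(B)]_+ ,$$

with equality if $u(B)\ge-1$ for all $B$.

Every internal node has a child with $\sigma_B=0$. Starting from the value $0$ at the root, give such a child the value of its parent plus 1, and give its sibling the value $-1$. This defines a vector $u\in U$ with all $u(B)\ge-1$ and with risk $h$. Thus $V^*(P)=h$.

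For any $f$, the nodes on the path to $\hat y(f)$ satisfy $u(B)\ge0$. Therefore

$$V(f,P)-V^*(P)\ge\sum_{B\ni\hat y(f)}\sigma_B=M-P_{\hat y(f)},$$

and so $C\le1$. Under $P^0$ all $\sigma_B$ vanish, and $h$ is the average depth of the leaves, which is at most $D$. Hence $\kappa\le kD/(k-1)$. ∎
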